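\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\Gauss}{\mathsf{N}}
\newcommand{\de}{\mathrm{d}}
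\newcommand{\dW}{\mathrm{d}_{\mathrm{W}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}

\title[Trained quantum neural networks and Gaussian processes]{A short proof of the quantitative convergence of trained quantum neural networks to a Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Quantum neural networks, Gaussian processes, Wasserstein distance, Stein kernel, Poincar\'e inequality, neural tangent kernel, lazy training}

\begin{document}

\begin{abstract}
We consider quantum neural networks whose output is the normalized expectation value of a sum of single-qubit observables. Melchor Hernandez, Girardi, Pastorello and De Palma [arXiv:2412.03182] bounded, uniformly in the training time, a truncated Wasserstein distance between such a network trained by gradient flow and a Gaussian process. We give a short, self-contained proof of their theorem, including its explicit constants. First, we write down a Stein kernel for the untrained network which has the same form as the neural tangent kernel, so that one application of the Poincar\'e inequality controls both kernels. Next, we use one variation-of-constants identity to compare the trained network with a deterministic affine function of the untrained one. The argument gives a stronger statement: the distance need not be truncated, the width need not be large, and in the constant-depth regime the rate for $m$ qubits improves from $m^{-1/4}\log m$ to $m^{-1/2}$.
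\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Quantum machine learning asks how quantum devices can be used to learn from data. One of its basic models is the quantum neural network: a circuit whose gates depend on an input $x$ and on a vector of parameters $\Theta$, and whose output $f(\Theta,x)$ is the expectation value of an observable. In supervised learning the parameters are drawn at random and then follow the gradient of a loss that measures the error on a set of examples. The trained network is therefore a random function of $x$, and one would like to know its law.

For wide classical networks this law is approximately Gaussian. The parameters move little, and the training is governed by an almost constant kernel, the neural tangent kernel \cite{JGH,Lee,COB,BMR}. Rates of Gaussian approximation at initialization are given, among others, in \cite{BFF,FHMNP}. For trained shallow networks, \cite{MAT} proves Wasserstein bounds that depend on the training time.

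On the quantum side, Abedi, Beigi and Taghavi \cite{ABT} established lazy training for geometrically local circuits. Girardi and De Palma \cite{GDP} proved that networks with small light cones and no barren plateaus converge in distribution to a Gaussian process, both before and after training. Melchor Hernandez, Girardi, Pastorello and De Palma \cite{MGPD} made this convergence quantitative. Their main result, \cite[Theorem 5.2]{MGPD}, bounds a truncated Wasserstein distance at finite width, uniformly in time; \cite[Theorem 5.1]{MGPD} is its counterpart at initialization. The lazy training estimates have since been extended to physics-informed networks \cite{MDP}.

The proof in \cite{MGPD} is the only one we know of. At initialization it uses Stein's method on a dependency graph, together with a regularity theorem for the multivariate Stein equation \cite{GMS}. For the trained network it imports concentration and linearization estimates from \cite{GDP} and passes through two intermediate models. The first is the linearized network, whose parameters are compared with the true ones separately for short and long times. The second replaces the empirical kernel by its mean, which requires a perturbation bound for a matrix function.

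\subsection{Our results}
We prove both theorems without these tools. Let $m$ be the number of qubits, $N(m)$ the normalization of the output, and $|\cM|$, $|\cN|$ the sizes of the largest future and past light cones. Let $f(\Theta,\Xb)$ be the vector of the outputs on all the $\Nb$ possible inputs, and $\Kb_0$ its covariance matrix at initialization. The formal versions of the next two statements are Theorems \ref{thm:init} and \ref{thm:train}.

\begin{thm}[Convergence at initialization, informal statement]
The Wasserstein distance of order $1$ between $f(\Theta_0,\Xb)$ and the centered Gaussian law with covariance $\Kb_0$ is at most $C\sqrt m\,(|\cM||\cN|)^{3/2}/N^2(m)$, where $C$ is explicit and depends only on $\Nb$ and $\Kb_0$.
\end{thm}

The idea is that $f$ is a sinusoid in each parameter. Because of this, the partially averaged gradient $v_i=\E[\partial_i f\mid\theta_1,\dots,\theta_i]$ has divergence $-4f$, and an integration by parts shows that $\frac14\,v(\Theta,x)\cdot\nabla f(\Theta,x')$ is a Stein kernel. Averaging preserves the light-cone bounds on derivatives. Hence this kernel concentrates for the same reason as the neural tangent kernel $\nabla f(\Theta,x)\cdot\nabla f(\Theta,x')$, and one lemma serves for both.

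\begin{thm}[Convergence of the trained network, informal statement]
At every time $t\ge0$, the Wasserstein distance of order $1$ between $f(\Theta_t,\Xb)$ and the Gaussian process of \cite{MGPD} is at most $Cm^2(|\cM||\cN|)^3/N^5(m)$, where $C$ is explicit and depends only on $\Nb$, $\Kb_0$, the labels and the smallest eigenvalue of the neural tangent kernel.
\end{thm}

Here the Gaussian process at time $t$ is the image of the initial one under a deterministic affine map $\Phi_t$. We compare $f(\Theta_t,\Xb)$ directly with $\Phi_t(f(\Theta_0,\Xb))$ by means of the exact identity \eqref{eq:duhamel}, which accounts at once for the randomness of the kernel and for its motion. The two theorems imply \cite[Theorems 5.1 and 5.2]{MGPD} with the constants stated there (Corollary \ref{cor:source}).

The general devices we use are known, and we reprove them in the form needed. Bounding the variance of a Stein kernel by the Poincar\'e inequality is Chatterjee's method of second-order Poincar\'e inequalities \cite{Cha}, which was applied to classical networks in \cite{BFF}. Lemma \ref{lem:stein} is a standard Stein kernel bound; see \cite{NPR,LNP}. The construction of $v$ is a version of the Clark--Ocone covariance representation, used for independent variables in \cite{PS}. Formula \eqref{eq:shift} is the parameter-shift rule \cite{MNKF,SBGIK}. Light-cone bounds on derivatives and a Fourier comparison between the tangent kernel and the covariance appear in \cite{GDP}; for Poincar\'e inequalities in this setting see also \cite[Appendix B]{MDP}. The path-length argument in Lemma \ref{lem:lazy} goes back to \L ojasiewicz, and is used for overparameterized models in \cite{OS}. Our contribution is the common treatment of the two kernels and the direct comparison with $\Phi_t$.

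Section \ref{sec:prelim} fixes the setting. Sections \ref{sec:local} and \ref{sec:stein} contain the derivative bounds and the Stein kernel bound. The results are stated in Section \ref{sec:main} and proved in Sections \ref{sec:init} and \ref{sec:train}. Section \ref{sec:concl} concludes.

\begin{table}[ht]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol & Description & Introduced in\\
\midrule
$\Xb$, $X$, $Y$ & all $\Nb$ inputs, the $n$ training inputs, their labels & Section \ref{sub:data}\\
$m$, $L$ & numbers of qubits and of layers & Section \ref{sub:qnn}\\
$\cM_i$, $\cN_k$ & future and past light cones & Section \ref{sub:cones}\\
$N(m)$, $\Kb_0$ & normalization, covariance at initialization & Section \ref{sub:ass}\\
$\hat K_\Theta$, $K$ & empirical and analytic neural tangent kernels & \eqref{eq:ntk}\\
$\lambda$ & smallest eigenvalue of $K(X,X^T)$ & A\ref{A3}\\
$A_t$, $\Phi_t$ & evolution under the analytic kernel & \eqref{eq:Phi}\\
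$a$, $b$ & bounds on the gradient and on the Hessian of $f$ & \eqref{eq:ab}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{MGPD}. We write $\|\cdot\|_2$, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the Euclidean, operator and Hilbert--Schmidt norms, and $\Gauss(\mu,\Sigma)$ for a Gaussian law. Lipschitz constants refer to $\|\cdot\|_2$.

\subsection{Training data}\label{sub:data}
The inputs form a finite set $\cX$ with $\Nb$ elements, listed in the vector $\Xb$. The training inputs are $X=(x^{(1)},\dots,x^{(n)})^T\in\cX^n$, with labels $Y\in\R^n$. Functions act on these vectors entrywise. For instance, for a kernel $K$ on $\cX$, the $\Nb\times n$ matrix $K(\Xb,X^T)$ has entries $K(x,x^{(j)})$.

\subsection{Quantum neural networks}\label{sub:qnn}
A circuit with $m$ qubits and $L$ layers has parameters $\Theta=(\theta_1,\dots,\theta_{Lm})\in\R^{Lm}$ and implements the unitary
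\[
U(\Theta,x)=U_L\cdots U_1,\qquad U_\ell=V_\ell(x)\bigotimes_{k=1}^m W_{[\ell k]}(\theta_{[\ell k]}),\qquad [\ell k]\coloneqq m(\ell-1)+k .
\]
The gate $W_{[\ell k]}$ acts on qubit $k$. The unitary $V_\ell(x)$ is a product of one- and two-qubit gates with disjoint supports, which may depend on $x$ but not on $\Theta$.

\subsection{Light cones}\label{sub:cones}
Put $\cJ_k^{L+1}=\{k\}$. For $\ell=L,\dots,1$, form $\cJ_k^\ell$ by adding to $\cJ_k^{\ell+1}$ the qubits that interact with one of its elements in layer $\ell$. The (extended) past light cone of qubit $k$ and future light cone of parameter $i$ are
\[
\cN_k\coloneqq\{[\ell k']:1\le\ell\le L,\ k'\in\cJ_k^\ell\},\qquad \cM_i\coloneqq\{k: i\in\cN_k\}.
\]
We set $|\cM|\coloneqq\max_i|\cM_i|$ and $|\cN|\coloneqq\max_k|\cN_k|$. Both are at least $1$.

\subsection{Assumptions on architecture and initialization}\label{sub:ass}

\begin{ass}\label{A1}
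The parametrized gates are $W_i(\theta_i)=e^{-\mathrm{i}\theta_i\mathcal G_i}$ with $\mathcal G_i=\mathcal G_i^\dagger=\mathcal G_i^{-1}$. The network generates the function
\[
f(\Theta,x)=\frac1{N(m)}\sum_{k=1}^m f_k(\Theta,x),\qquad f_k(\Theta,x)=\langle0^m|U^\dagger(\Theta,x)\,\mathcal O_k\,U(\Theta,x)|0^m\rangle,
\]
where $\mathcal O_k$ is a traceless observable on qubit $k$ with $\|\mathcal O_k\|_\op\le1$.
\end{ass}

\begin{ass}\label{A2}
The initial parameter vector $\Theta_0$ is uniform on $[0,\pi]^{Lm}$, and $\E f_k(\Theta_0,x)=0$ for all $k$ and $x$. The covariance $\cK_0(x,x')\coloneqq\E[f(\Theta_0,x)f(\Theta_0,x')]$ has positive diagonal, and $N(m)\ge1$ is such that $\max_x\cK_0(x,x)=1$.
\end{ass}

Expectations and variances of functions of $\Theta$ always refer to this uniform law. Let $\Kb_0\coloneqq\cK_0(\Xb,\Xb^T)$. Both the bounds of \cite{MGPD} and ours contain $\Kb_0^{-1}$, so this matrix is understood to be invertible throughout.

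\subsection{The neural tangent kernel}
The network is trained by the gradient flow
\begin{equation}\label{eq:flow}
\dot\Theta_t=-\eta\nabla\mathcal L(\Theta_t),\qquad \mathcal L(\Theta)=\tfrac12\|f(\Theta,X)-Y\|_2^2,\qquad\eta>0 .
\end{equation}
The flow exists for all times because $\mathcal L$ is smooth and periodic.\footnote{In \cite{MGPD} the loss is first displayed without the factor $\frac12$, but the proofs and the formulas for the Gaussian process there correspond to \eqref{eq:flow}. Omitting the factor amounts to doubling $\eta$.} The empirical and analytic neural tangent kernels are
\begin{equation}\label{eq:ntk}
\hat K_\Theta(x,x')\coloneqq\nabla f(\Theta,x)\cdot\nabla f(\Theta,x'),\qquad K(x,x')\coloneqq\E\,\hat K_{\Theta_0}(x,x'),
\end{equation}
where gradients are taken in $\Theta$.

\begin{ass}\label{A3}
The matrix $K\coloneqq K(X,X^T)$ has smallest eigenvalue $\lambda>0$.
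\end{ass}

In particular the training inputs are distinct. For $z\in\R^{\cX}$ let $z(X)\in\R^n$ be its restriction to them, and define
\begin{equation}\label{eq:Phi}
A_t\coloneqq K(\Xb,X^T)K^{-1}\big(I-e^{-\eta tK}\big),\qquad \Phi_t(z)\coloneqq z-A_t\big(z(X)-Y\big).
\end{equation}
If $Z\sim\Gauss(0,\Kb_0)$, then $\Phi_t(Z)\sim\Gauss(\mu_t,\Kb_t)$, where
\[
\mu_t=A_tY,\qquad \Kb_t=\Kb_0-A_t\,\cK_0(X,\Xb^T)-\cK_0(\Xb,X^T)A_t^T+A_t\,\cK_0(X,X^T)A_t^T .
\]
This is the Gaussian process of \cite[(4.16)--(4.17)]{MGPD}.

\subsection{The Wasserstein distance of order 1}
For integrable random vectors $F$ and $G$, or their laws, Kantorovich--Rubinstein duality reads
\[
\dW(F,G)\coloneqq\inf\E\|F-G\|_2=\sup|\E h(F)-\E h(G)|,
\]
with the infimum over couplings and the supremum over $1$-Lipschitz functions $h$. For $s>0$, the truncated distance is $\dW^{(s)}(F,G)\coloneqq\inf\E\min\{\|F-G\|_2,s\}$. Clearly $\dW^{(s)}\le\dW$.

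\section{Some facts about the derivatives of the generated function}\label{sec:local}

Assume A\ref{A1} and A\ref{A2}. Call a function of $\Theta$ \emph{periodic} if it has period $\pi$ in each variable. Its Fourier frequencies then lie in $2\mathbb Z^{Lm}$, so Parseval's identity gives, for smooth periodic $g$, the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var g\le\tfrac14\,\E\|\nabla g\|_2^2 .
\end{equation}
The architecture enters our estimates only through the two numbers
\begin{equation}\label{eq:ab}
a\coloneqq\frac{2\sqrt{m|\cM||\cN|}}{N(m)},\qquad b\coloneqq\frac{4|\cM||\cN|}{N(m)} .
\end{equation}

\begin{defn}
A smooth periodic vector field $u:\R^{Lm}\to\R^{Lm}$ is \emph{local} if, everywhere and for all $i,j$,
\begin{equation}\label{eq:local}
|u_i|\le\frac{2|\cM_i|}{N(m)},\qquad|\partial_ju_i|\le\frac{4|\cM_i\cap\cM_j|}{N(m)} .
\end{equation}
\end{defn}

\begin{lem}\label{lem:local}
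For every $x\in\cX$ the field $\nabla f(\cdot,x)$ is local. If $u$ and $v$ are local, then
\begin{enumerate}
\item[(i)] $\|u\|_2\le a$ everywhere, and $u$ is $b$-Lipschitz;
\item[(ii)] $u\cdot v$ is $2ab$-Lipschitz, and $\Var(u\cdot v)\le a^2b^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $W_i(\theta_i)=\cos\theta_i\,I-\mathrm{i}\sin\theta_i\,\mathcal G_i$, for each $i$ we can write
\begin{equation}\label{eq:trig}
f_k=c_0+c_1\cos2\theta_i+c_2\sin2\theta_i
\end{equation}
with $c_0,c_1,c_2$ independent of $\theta_i$. Hence, if $e_i$ is the $i$-th coordinate vector,
\begin{equation}\label{eq:shift}
\partial_if_k(\Theta,x)=f_k(\Theta+\tfrac\pi4e_i,x)-f_k(\Theta-\tfrac\pi4e_i,x).
\end{equation}
As $|f_k|\le1$, we get $|\partial_if_k|\le2$ and $|\partial_j\partial_if_k|\le4$. Now conjugate $\mathcal O_k$ by $U_L,U_{L-1},\dots$ in turn. Gates disjoint from the current support cancel, so after layer $\ell$ the operator is supported on $\cJ_k^\ell$, and $f_k$ depends on $\theta_i$ only if $k\in\cM_i$. Summing over $k$ shows that $\nabla f(\cdot,x)$ is local.

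For (i), double counting gives
\[
\sum_i|\cM_i|^2\le|\cM|\sum_k|\cN_k|\le m|\cM||\cN|,\qquad\sum_j|\cM_i\cap\cM_j|=\sum_{k\in\cM_i}|\cN_k|\le|\cM||\cN| .
\]
The first bound yields $\|u\|_2\le a$. By the second, the absolute row and column sums of the Jacobian of $u$ are at most $b$, and hence so is its operator norm. For (ii), the product rule gives $\|\nabla(u\cdot v)\|_2\le2ab$, and we apply \eqref{eq:poincare}.
\end{proof}

\begin{cor}\label{cor:sizes}
We have $a\ge2$. If A\ref{A3} holds, then also $4/\|\Kb_0^{-1}\|_\op\le\lambda\le a^2$.
\end{cor}

\begin{proof}
By \eqref{eq:poincare} and Lemma \ref{lem:local}, $4\cK_0(x,x)\le K(x,x)\le a^2$ for all $x$. This gives $a\ge2$ and $\lambda\le a^2$. For a unit vector $w\in\R^n$, \eqref{eq:poincare} applied to $w\cdot f(\Theta,X)$ gives $w^TKw\ge4w^T\cK_0(X,X^T)w$. The right-hand side is at least $4/\|\Kb_0^{-1}\|_\op$, because $\cK_0(X,X^T)$ is a principal submatrix of $\Kb_0$.
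\end{proof}

\section{Multidimensional Stein kernels}\label{sec:stein}

Let $F$ be a bounded random vector in $\R^d$. A bounded random $d\times d$ matrix $\tau$ on the same probability space is a \emph{Stein kernel} for $F$ if
\begin{equation}\label{eq:kernel}
\E[F_p\,\varphi(F)]=\sum_{q=1}^d\E[\tau_{pq}\,\partial_q\varphi(F)]\qquad\text{for all $p$ and all smooth $\varphi:\R^d\to\R$.}
\end{equation}
We do not require $\tau$ to be symmetric or to be a function of $F$. Constant and linear $\varphi$ show that $F$ is centered with covariance $\E\tau$.

\begin{lem}\label{lem:stein}
If $\tau$ is a Stein kernel for $F$ and $\Sigma\coloneqq\E\tau$ is invertible, then
\[
\dW\big(F,\Gauss(0,\Sigma)\big)\le\|\Sigma^{-1}\|_\op^{1/2}\big(\E\|\tau-\Sigma\|_\HS^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
By mollification it suffices to test against smooth $1$-Lipschitz functions $h$ with bounded Hessian. Let $Z\sim\Gauss(0,\Sigma)$ be independent of $(F,\tau)$, and put $G_\phi=F\sin\phi+Z\cos\phi$ for $0\le\phi\le\pi/2$. Using \eqref{eq:kernel} for $F$ and Gaussian integration by parts for $Z$,
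\begin{align*}
\frac{\de}{\de\phi}\E h(G_\phi)&=\E\big[\nabla h(G_\phi)\cdot(F\cos\phi-Z\sin\phi)\big]\\
&=\sin\phi\cos\phi\sum_{p,q}\E\big[(\tau-\Sigma)_{pq}\,\partial_q\partial_ph(G_\phi)\big]
=\sin\phi\;\E\big[\nabla h(G_\phi)\cdot(\tau-\Sigma)\Sigma^{-1}Z\big].
\end{align*}
The last step is $\E[\partial_qg(Z)]=\E[(\Sigma^{-1}Z)_q\,g(Z)]$, applied conditionally on $(F,\tau)$. Now $\|\nabla h\|_2\le1$ and
\[
\E\|(\tau-\Sigma)\Sigma^{-1}Z\|_2^2=\E\|(\tau-\Sigma)\Sigma^{-1/2}\|_\HS^2\le\|\Sigma^{-1}\|_\op\,\E\|\tau-\Sigma\|_\HS^2 .
\]
The claim follows from the Cauchy--Schwarz inequality and $\int_0^{\pi/2}\sin\phi\,\de\phi=1$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{thm}[Convergence at initialization, formal statement]\label{thm:init}
Under A\ref{A1} and A\ref{A2},
\[
\dW\big(f(\Theta_0,\Xb),\Gauss(0,\Kb_0)\big)\le\frac14\,\Nb\,\|\Kb_0^{-1}\|_\op^{1/2}\,ab
=2\Nb\,\|\Kb_0^{-1}\|_\op^{1/2}\,\frac{\sqrt m\,|\cM|^{3/2}|\cN|^{3/2}}{N^2(m)} .
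\]
\end{thm}
\begin{proof}
See Section \ref{sec:init}.
\end{proof}

\begin{thm}[Convergence of the trained network, formal statement]\label{thm:train}
Under A\ref{A1}, A\ref{A2} and A\ref{A3}, for every $t\ge0$,
\[
\dW\big(f(\Theta_t,\Xb),\Gauss(\mu_t,\Kb_t)\big)\le
\left(4\Nb^{3/2}\|\Kb_0^{-1}\|_\op+\frac{4160\,n\sqrt{\Nb}\,(n+\|Y\|_2^2)}{\lambda^2}\right)\frac{m^2|\cM|^3|\cN|^3}{N^5(m)} .
\]
\end{thm}
\begin{proof}
See Section \ref{sec:train}.
\end{proof}

The two bounds below are \cite[Theorems 5.1 and 5.2]{MGPD}. The second is stated there under a further large-width assumption (A4 in that paper), which we do not need.

\begin{cor}\label{cor:source}
Let $\kappa\coloneqq\|\Kb_0^{-1}\|_\op\|\Kb_0\|_\op^{1/2}$. Under A\ref{A1} and A\ref{A2},
\begin{equation}\label{eq:source1}
\dW\big(f(\Theta_0,\Xb),\Gauss(0,\Kb_0)\big)\le\Nb^{3/2}(2\kappa+6)\,\frac{m|\cM|^{7/2}|\cN|^{7/2}}{N^3(m)}\,\big(1+\log N(m)\big).
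\end{equation}
If A\ref{A3} holds as well, then for all $s>0$ and $t\ge0$,
\begin{equation}\label{eq:source2}
\dW^{(s)}\big(f(\Theta_t,\Xb),\Gauss(\mu_t,\Kb_t)\big)\le C\,\frac{L^2m^{9/4}|\cM|^{11/2}|\cN|^{9/2}}{N^5(m)}\,\big(1+\log N(m)\big),
\end{equation}
where
\begin{align*}
C&=96s\Nb+8\sqrt{\Nb}\,\kappa\,(\Nb+4n^2)+132n^2\sqrt{\Nb}\,\big(2\|Y\|_2^2+4n\big)\Big(1+\frac{27}{\lambda^3}\Big)\\
&\quad+2\big(\sqrt n+\|Y\|_2\big)\Big(\frac1\lambda+\frac{6\sqrt{\Nb n}}{\lambda^2}\Big).
\end{align*}
\end{cor}

\begin{proof}
Some diagonal entry of $\Kb_0$ equals $1$, so $\|\Kb_0\|_\op\ge1$ and $1\le\|\Kb_0^{-1}\|_\op\le\kappa$. Also $L$, $m$, $|\cM|$, $|\cN|$ and $N(m)$ are at least $1$. Multiplying the bound of Theorem \ref{thm:init} by $a/2\ge1$ gives at most $2\Nb\kappa\,m|\cM|^2|\cN|^2/N^3(m)$, which proves \eqref{eq:source1}.

For \eqref{eq:source2} it suffices to check that the parenthesis in Theorem \ref{thm:train} is at most $C$. Its first term is at most the second summand of $C$. By the AM--GM inequality, $\lambda^2+27/\lambda\ge3(27/2)^{2/3}>16$. So the third summand of $C$ is at least $264\cdot16\,n\sqrt{\Nb}(n+\|Y\|_2^2)/\lambda^2$, and $264\cdot16=4224>4160$.
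\end{proof}

\begin{rem}
Fix the data, and suppose that $L$ and $\|\Kb_0^{-1}\|_\op$ stay bounded and that $N(m)$ is of order $\sqrt m$. Then $|\cM|$ and $|\cN|$ are bounded, and so is $1/\lambda$ by Corollary \ref{cor:sizes}. In this regime Theorem \ref{thm:train} gives $O(m^{-1/2})$ for $\dW$, while \eqref{eq:source2} gives $O(m^{-1/4}\log m)$ for $\dW^{(s)}$.
\end{rem}

\section{Convergence at initialization}\label{sec:init}

\begin{proof}[Proof of Theorem \ref{thm:init}]
Let $\E_i$ denote the average over $\theta_{i+1},\dots,\theta_{Lm}$, so that $\E_0=\E$ and $\E_{Lm}$ is the identity. For $x\in\cX$ define the vector field
\[
v_i(\cdot,x)\coloneqq\E_i\,\partial_if(\cdot,x),\qquad i=1,\dots,Lm .
\]
It is local. Indeed, $\partial_jv_i$ equals $\E_i\partial_j\partial_if$ for $j\le i$ and vanishes for $j>i$, and averaging preserves the bounds \eqref{eq:local}.

In \eqref{eq:trig}, $c_0$ is the average of $f_k$ over $\theta_i$, and $\partial_i^2f_k=-4(f_k-c_0)$. Therefore $\partial_iv_i=-4(\E_if-\E_{i-1}f)$. The sum over $i$ telescopes, and since $\E f=0$ we obtain
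\[
\operatorname{div}v(\cdot,x)=-4f(\cdot,x).
\]
Let $F=f(\cdot,\Xb)$ and let $\varphi:\R^{\cX}\to\R$ be smooth. We integrate by parts in $\Theta$; periodicity removes the boundary terms. This gives
\[
\E[f(\cdot,x)\,\varphi(F)]=\tfrac14\,\E\big[v(\cdot,x)\cdot\nabla(\varphi\circ F)\big]=\sum_{x'\in\cX}\E[\tau_{xx'}\,\partial_{x'}\varphi(F)],
\qquad\tau_{xx'}\coloneqq\tfrac14\,v(\cdot,x)\cdot\nabla f(\cdot,x').
\]
Thus $\tau$ is a Stein kernel for $F$, and $\E\tau=\Kb_0$. By Lemma \ref{lem:local}(ii), each of its $\Nb^2$ entries has variance at most $(ab/4)^2$. Lemma \ref{lem:stein} completes the proof.
\end{proof}

\section{Convergence of the trained network}\label{sec:train}

Assume A\ref{A1}--A\ref{A3}, and rescale time so that $\eta=1$. Let $J_t$ be the $Lm\times n$ matrix with columns $\nabla f(\Theta_t,x^{(j)})$, and set
\[
r_t\coloneqq f(\Theta_t,X)-Y,\qquad\Delta_t(x,x')\coloneqq\hat K_{\Theta_t}(x,x')-K(x,x'),\qquad R\coloneqq\big(n+\|Y\|_2^2\big)^{1/2}.
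\]
The flow \eqref{eq:flow} and the chain rule give
\begin{equation}\label{eq:ode}
\dot\Theta_t=-J_tr_t,\qquad\frac{\de}{\de t}f(\Theta_t,\Xb)=-\hat K_{\Theta_t}(\Xb,X^T)\,r_t,\qquad\dot r_t=-\hat K_{\Theta_t}(X,X^T)\,r_t=-J_t^TJ_tr_t .
\end{equation}
By A\ref{A2} and Lemma \ref{lem:local}(ii),
\begin{equation}\label{eq:moments}
\E\|r_0\|_2^2\le R^2,\qquad\E\,\Delta_0(x,x')^2\le a^2b^2 .
\end{equation}
To simplify constants we use $1\le n\le R^2$ together with $a\ge2$ and $a\ge\sqrt\lambda$ from Corollary \ref{cor:sizes}.

\subsection{Lazy training at finite width}
Consider the event
\[
\cE\coloneqq\Big\{\|\Delta_0(X,X^T)\|_\HS\le\lambda/3\ \text{ and }\ 8\sqrt n\,b\,\|r_0\|_2\le\lambda\Big\}.
\]
By Markov's inequality and \eqref{eq:moments},
\begin{equation}\label{eq:bad}
\PP(\cE^c)\le\frac{9n^2a^2b^2+64nb^2R^2}{\lambda^2}\le\frac{25\,nR^2a^2b^2}{\lambda^2}.
\end{equation}

\begin{lem}[Lazy training]\label{lem:lazy}
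On $\cE$,
\[
\sup_{t\ge0}\|\Theta_t-\Theta_0\|_2\le\frac{2\|r_0\|_2}{\sqrt\lambda},\qquad\int_0^\infty\|r_t\|_2\,\de t\le\frac{4\|r_0\|_2}{\lambda}.
\]
\end{lem}

\begin{proof}
If $r_0=0$ the flow is constant. Otherwise $r_t$ never vanishes, since it solves a linear equation. Let $\sigma_t\coloneqq\min_{\|w\|_2=1}\|J_tw\|_2$, and let $t_*\in[0,\infty]$ be the first time at which $\sigma_t\le\sqrt\lambda/2$. For $t<t_*$, \eqref{eq:ode} gives
\[
\|\dot\Theta_t\|_2\ge\frac{\sqrt\lambda}2\|r_t\|_2,\qquad\text{and so}\qquad
\frac{\de}{\de t}\|r_t\|_2=-\frac{\|\dot\Theta_t\|_2^2}{\|r_t\|_2}\le-\frac{\sqrt\lambda}2\|\dot\Theta_t\|_2 .
\]
Integrating both inequalities,
\[
\frac{\sqrt\lambda}2\int_0^{t_*}\|r_t\|_2\,\de t\le\int_0^{t_*}\|\dot\Theta_t\|_2\,\de t\le\frac{2\|r_0\|_2}{\sqrt\lambda}.
\]
It remains to show that $t_*=\infty$. On $\cE$ we have $\sigma_0^2\ge2\lambda/3$, because $J_0^TJ_0=K+\Delta_0(X,X^T)$. By Lemma \ref{lem:local}(i), $\|J_t-J_0\|_\op\le\sqrt n\,b\,\|\Theta_t-\Theta_0\|_2$. A finite $t_*$ would therefore satisfy
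\[
\sigma_{t_*}\ge\sqrt{\frac{2\lambda}3}-\frac{2\sqrt n\,b\,\|r_0\|_2}{\sqrt\lambda}\ge\Big(\sqrt{\tfrac23}-\tfrac14\Big)\sqrt\lambda>\frac{\sqrt\lambda}2,
\]
contrary to its definition.
\end{proof}

\subsection{The distance between the trained network and an affine image of its initialization}

\begin{lem}\label{lem:affine}
Let $S\coloneqq\sup_{t\ge0}\|f(\Theta_t,\Xb)-\Phi_t(f(\Theta_0,\Xb))\|_2$, and put
\[
\alpha\coloneqq a\sqrt{\Nb/\lambda},\qquad\Gamma\coloneqq n\sqrt{\Nb}\,R^2a^4b/\lambda^2 .
\]
Then $\|A_t\|_\op\le\alpha$ for all $t\ge0$, and $\E S\le65\,\Gamma$.
\end{lem}

\begin{proof}
For $x\in\cX$ and $w\in\R^n$, the Cauchy--Schwarz inequality gives
\[
|K(x,X^T)w|=\big|\E[\nabla f(\Theta_0,x)\cdot J_0w]\big|\le a\,(w^TKw)^{1/2}.
\]
For $w=K^{-1}(I-e^{-tK})z$ we have $w^TKw\le\|z\|_2^2/\lambda$. Summing the squares over $x$ proves $\|A_t\|_\op\le\alpha$.

Next, fix $t$ and consider the path $u\mapsto f(\Theta_u,\Xb)-A_{t-u}r_u$ on $[0,t]$. It starts at $\Phi_t(f(\Theta_0,\Xb))$ and ends at $f(\Theta_t,\Xb)$, since $A_0=0$. We differentiate it using \eqref{eq:ode} and $\dot A_t=K(\Xb,X^T)-A_tK$, and obtain
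\begin{equation}\label{eq:duhamel}
f(\Theta_t,\Xb)-\Phi_t\big(f(\Theta_0,\Xb)\big)=\int_0^t\Big(A_{t-u}\,\Delta_u(X,X^T)-\Delta_u(\Xb,X^T)\Big)r_u\,\de u .
\end{equation}

\emph{On $\cE$.} By Lemma \ref{lem:local}(ii) and Lemma \ref{lem:lazy}, for all $u\ge0$,
\[
|\Delta_u(x,x')|\le\xi(x,x')\coloneqq|\Delta_0(x,x')|+\frac{4ab\,\|r_0\|_2}{\sqrt\lambda}.
\]
Hence \eqref{eq:duhamel} and Lemma \ref{lem:lazy} give
\[
S\le\Big(\alpha\,\|\xi(X,X^T)\|_\HS+\|\xi(\Xb,X^T)\|_\HS\Big)\frac{4\|r_0\|_2}\lambda .
\]
By \eqref{eq:moments}, $(\E\,\xi(x,x')^2)^{1/2}\le ab(\sqrt\lambda+4R)/\sqrt\lambda\le3a^2bR/\sqrt\lambda$. Since $\sqrt{\Nb n}\le\alpha n$, the Cauchy--Schwarz inequality yields
\[
\E[S\,\mathbf 1_{\cE}]\le2\alpha n\cdot\frac{3a^2bR}{\sqrt\lambda}\cdot\frac{4R}\lambda=\frac{24}a\,\Gamma\le12\,\Gamma .
\]

\emph{On $\cE^c$.} We have $|f|\le m/N(m)=a^2/b$ everywhere, so \eqref{eq:Phi} gives $S\le2\sqrt{\Nb}\,a^2/b+\alpha\|r_0\|_2$. By the Cauchy--Schwarz inequality and \eqref{eq:bad},
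\[
\E[S\,\mathbf 1_{\cE^c}]\le\frac{2\sqrt{\Nb}\,a^2}b\,\PP(\cE^c)+\alpha R\,\PP(\cE^c)^{1/2}\le50\,\Gamma+\frac{5\sqrt\lambda}{\sqrt n\,a^2}\,\Gamma\le53\,\Gamma .
\]
Adding the two estimates proves the lemma.
\end{proof}

\subsection{Comparison with the Gaussian process}

\begin{proof}[Proof of Theorem \ref{thm:train}]
By Lemma \ref{lem:affine} and Corollary \ref{cor:sizes}, the deterministic map $\Phi_t$ has Lipschitz constant at most
\[
1+\alpha\le2\alpha\le a\sqrt{\Nb}\,\|\Kb_0^{-1}\|_\op^{1/2}.
\]
It sends $\Gauss(0,\Kb_0)$ to $\Gauss(\mu_t,\Kb_t)$. The triangle inequality, Lemma \ref{lem:affine} and Theorem \ref{thm:init} therefore give
\begin{align*}
\dW\big(f(\Theta_t,\Xb),\Gauss(\mu_t,\Kb_t)\big)&\le\E S+2\alpha\,\dW\big(f(\Theta_0,\Xb),\Gauss(0,\Kb_0)\big)\\
&\le\frac{65\,n\sqrt{\Nb}\,R^2}{\lambda^2}\,a^4b+\frac14\,\Nb^{3/2}\|\Kb_0^{-1}\|_\op\,a^2b .
\end{align*}
To finish, use $a^2b\le a^4b/4$ and $a^4b=64\,m^2|\cM|^3|\cN|^3/N^5(m)$.
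\end{proof}

\begin{rem}
The lazy training theorem \cite[Theorem 7.1]{MGPD} is an intermediate step in that paper. We neither use it nor reprove it in its stated form, but \eqref{eq:duhamel} contains an estimate of the same kind. The output $f^{\mathrm{lin}}_t$ of the trained linearized network is $\Phi_t(f(\Theta_0,\Xb))$ with $\hat K_{\Theta_0}$ in place of the kernel $K$. After this replacement $\Delta_0$ vanishes and, on $\cE$, the bound on $\|A_t\|_\op$ becomes $\sqrt{3/2}\,\alpha$. The same computation then shows that on $\cE$
\[
\sup_{t\ge0}\big\|f(\Theta_t,\Xb)-f^{\mathrm{lin}}_t\big\|_2\le36\,n\sqrt{\Nb}\,\|r_0\|_2^2\,a^2b/\lambda^2 .
\]
\end{rem}

\section{Conclusions}\label{sec:concl}

We have derived the Gaussian approximation theorems of \cite{MGPD} from two properties of the circuit: each local expectation value is a bounded sinusoid in each parameter, and it depends only on the parameters in its light cone. The Poincar\'e inequality then controls both the Stein kernel and the neural tangent kernel, and the identity \eqref{eq:duhamel} carries the approximation from initialization to all later times. Only second moments are needed, and the final bound holds for the untruncated distance at every width.

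The argument leaves two questions open.
\begin{itemize}
\item As in \cite{MGPD}, the bounds grow with $\Nb$ and $\|\Kb_0^{-1}\|_\op$. Can the same Stein kernel give a functional bound on an infinite input space?
\item We have treated continuous time and exact gradients. Does a discrete form of \eqref{eq:duhamel} give the same rate for gradient descent with gradients estimated from finitely many measurements?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, NeurIPS 2018.

\bibitem{Lee} J.~Lee, L.~Xiao, S.~S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington, \emph{Wide neural networks of any depth evolve as linear models under gradient descent}, NeurIPS 2019; arXiv:1902.06720.

\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach, \emph{On lazy training in differentiable programming}, NeurIPS 2019; arXiv:1812.07956.

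\bibitem{BMR} P.~L.~Bartlett, A.~Montanari and A.~Rakhlin, \emph{Deep learning: a statistical viewpoint}, Acta Numerica \textbf{30} (2021), 87--201.

\bibitem{BFF} A.~Bordino, S.~Favaro and S.~Fortini, \emph{Non-asymptotic approximations of Gaussian neural networks via second-order Poincar\'e inequalities}, arXiv:2304.04010.

\bibitem{FHMNP} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati, \emph{Quantitative CLTs in deep neural networks}, arXiv:2307.06092.

\bibitem{MAT} E.~Mosig Garc\'ia, A.~Agazzi and D.~Trevisan, \emph{Quantitative convergence of trained single layer neural networks to Gaussian processes}, NeurIPS 2025; arXiv:2509.24544.

\bibitem{ABT} E.~Abedi, S.~Beigi and L.~Taghavi, \emph{Quantum lazy training}, Quantum \textbf{7} (2023), 989.

\bibitem{GDP} F.~Girardi and G.~De Palma, \emph{Trained quantum neural networks are Gaussian processes}, Comm. Math. Phys. \textbf{406} (2025), 92; arXiv:2402.08726.

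\bibitem{MGPD} A.~Melchor Hernandez, F.~Girardi, D.~Pastorello and G.~De Palma, \emph{Quantitative convergence of trained quantum neural networks to a Gaussian process}, arXiv:2412.03182. Statements and numbering refer to the version of December 2024.

\bibitem{MDP} A.~Melchor Hernandez and G.~De Palma, \emph{Lazy training of quantum physics informed neural networks}, arXiv:2609.19239.

\bibitem{GMS} T.~Gallou\"et, G.~Mijoule and Y.~Swan, \emph{Regularity of solutions of the Stein equation and rates in the multivariate central limit theorem}, arXiv:1805.01720.

\bibitem{Cha} S.~Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem{NPR} I.~Nourdin, G.~Peccati and A.~R\'eveillac, \emph{Multivariate normal approximation using Stein's method and Malliavin calculus}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{46} (2010), 45--58.

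\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati, \emph{Stein's method, logarithmic Sobolev and transport inequalities}, Geom. Funct. Anal. \textbf{25} (2015), 256--306.

\bibitem{PS} N.~Privault and G.~Serafin, \emph{Stein approximation for functionals of independent random sequences}, Electron. J. Probab. \textbf{23} (2018); arXiv:1706.09728.

\bibitem{MNKF} K.~Mitarai, M.~Negoro, M.~Kitagawa and K.~Fujii, \emph{Quantum circuit learning}, Phys. Rev. A \textbf{98} (2018), 032309.

\bibitem{SBGIK} M.~Schuld, V.~Bergholm, C.~Gogolin, J.~Izaac and N.~Killoran, \emph{Evaluating analytic gradients on quantum hardware}, Phys. Rev. A \textbf{99} (2019), 032331.

\bibitem{OS} S.~Oymak and M.~Soltanolkotabi, \emph{Overparameterized nonlinear learning: gradient descent takes the shortest path?}, ICML 2019; arXiv:1812.10004.

\end{thebibliography}

\end{document}
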